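\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\bf R}}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\tr{{\rm tr}\,}
\def\ep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\qed{\hfill$\square$\medskip}

\title{The maximum of the density of a positive quadratic form\\
in independent variables with bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bobkov, Naumov and Ulyanov found the order of the maximum of the density of a
weighted sum of chi-square variables. We show that their dimension-free upper
bound holds for all shifted positive semidefinite quadratic forms in i.i.d.\
variables, with a constant depending on the common law, if and only if this law
has a bounded density. Neither smoothness nor moments are needed. Under a fourth
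moment condition the bound has the right order for every matrix, at the worst
shift. The non-central bounds are extended to standardized variables with bounded
densities, the upper one when the largest eigenvalue does not dominate and the
lower one under a fourth moment condition.
\end{abstract}

\section{Introduction}

To compare the probabilities that two random vectors assign to a ball, one needs
to know that a thin spherical shell carries little mass. This leads to estimates
for the density of the quadratic form
\begin{equation}\label{W}
W_a=\la A(X-a),X-a\ra,\qquad a\in\R^n.
\end{equation}
Here $X$ is a random vector in $\R^n$, and $A$ is a symmetric matrix with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Write $M(W)$ for the essential
supremum of the density of $W$, with $M(W)=\infty$ if there is no density, and put
$$
A_k=\sum_{l\ge k}\lambda_l^2,\qquad B_1=|Aa|^2 .
$$
For a standard Gaussian $X$, G\"otze, Naumov, Spokoiny and Ulyanov \cite{GNSU}
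proved that
\begin{equation}\label{gauss}
\sup_a M(W_a)\le c\,(A_1A_2)^{-1/4}
\end{equation}
with an absolute constant $c$. Bobkov, Naumov and Ulyanov \cite{BNU} showed that
this order is attained at $a=0$, and that $M(W_a)$ has order $(A_1+B_1)^{-1/2}$
when $\lambda_1^2\le A_1/3$. Later work treats weighted sums of gamma variables
\cite{CST} and Gaussian forms with eigenvalues of both signs \cite{CK}. Further
Gaussian density bounds can be found in \cite[Section 7.1]{Zh}.

These results concern sums of independent terms, to which a Gaussian form reduces
by a rotation. Yet (\ref{gauss}) makes sense for any vector with independent
coordinates. For which distributions is it true?

For linear functions the corresponding question has a simple answer: bounded
densities suffice. This follows from theorems of Rogozin \cite{Ro} and Ball
\cite{Ba} for linear forms, and was proved by Rudelson and Vershynin \cite{RV} for
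projections of any rank. For quadratic forms the general results give only the
order $\sqrt h$ for the probability of an interval of length $h$. This is so for
the Carbery--Wright inequality for log-concave vectors \cite{CW}, and for Kosov's
inequality for independent variables with bounded densities
\cite[Theorem 3.3]{Ko}. Stronger conclusions have been obtained from some
smoothness of the coordinates. Herry, Malicet and Poly \cite{HMP} get bounded, and
even smooth, densities for zero-diagonal forms with small influences and many
non-negligible eigenvalues, when the coordinates are smooth functionals of a
Gaussian field. Bally and Caramellino \cite{BC} get total variation estimates when
each law has a smooth component. A bounded density need not have such a component,
since it may vanish on a dense open set.

We prove that bounded densities suffice for (\ref{gauss}) as well, with a constant
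that depends on the height and on the spread of these densities
(Theorem~\ref{T1}). The matrix is an arbitrary positive semidefinite one. In
particular it may be close to rank two, where the bound depends on the signs of the
eigenvalues: the difference of two independent $\chi^2_1$ variables has an
unbounded density. In the i.i.d.\ case this answers the question completely
(Corollary~\ref{C1}). Theorem~\ref{T2} extends the non-central bounds of
\cite{BNU}. In place of characteristic functions, the proofs use Stokes' formula
on the faces of a random box, so the densities are never differentiated.

\section{Main results}

Throughout, $X_1,\dots,X_n$ are independent, $A$ is positive semidefinite, and
$W_a$ is given by (\ref{W}). The letter $C$ stands for absolute constants, which
may change from line to line.

\begin{theorem}\label{T1}
Suppose that $M(X_i)\le K$ for all $i$, and that each $X_i$ belongs to some
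interval of length $\sigma$ with probability at least $0.95$. If $A$ has rank at
least two, then
\begin{equation}\label{main}
\sup_a M(W_a)\le CK^2(K\sigma)^5\,(A_1A_2)^{-1/4}.
\end{equation}
If in addition $\E(X_i-\E X_i)^4\le\beta$ for all $i$, then
$$
\sup_a M(W_a)\ge\frac1{42\sqrt\beta}\,(A_1A_2)^{-1/4}.
$$
\end{theorem}

\noindent{\bf Remark.} The supremum is needed in the lower bound. If the density
of $X_1$ is bounded and vanishes near zero, then $M(X_1^2+\lambda X_2^2)$ stays
bounded as $\lambda\to0$. In (\ref{main}) the factor $K^2$ is dictated by scaling.
We do not know whether the factor $(K\sigma)^5$ can be removed.

\begin{corollary}\label{C1}
Let $X_1,X_2,\dots$ be i.i.d. There is a finite $c$ such that (\ref{gauss}) holds
for all $n$ and all positive semidefinite $A$ of rank at least two if and only if
$X_1$ has a bounded density.
\end{corollary}

The next result describes the dependence on the shift.

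\begin{theorem}\label{T2}
Suppose that $\E X_i=0$, $\E X_i^2=1$ and $M(X_i)\le K$ for all $i$, and let
$A\ne0$. If $\lambda_1^2\le A_1/3$, then for every $a$
$$
M(W_a)\le\frac{CK^7}{\sqrt{A_1+B_1}}.
$$
If $\E X_i^4\le\beta$ for all $i$, then, with no restriction on $\lambda_1$,
$$
M(W_a)\ge\frac1{10\sqrt\beta}\,\frac1{\sqrt{A_1+B_1}}.
$$
\end{theorem}

\noindent{\bf Remark.} The upper bound fails if $1/3$ is replaced by $1/2$. Let
$A$ be the identity matrix of order two, and let the common density of $X_1,X_2$
equal a constant $\kappa>0$ on small neighbourhoods of all large integers $j$. For
$a=(j,j)$ we have $M(W_a)\ge\pi\kappa^2$, while $B_1=2j^2$.

\medskip
Since the bounds do not involve $n$, they carry over to the setting of
\cite{GNSU}.

\begin{corollary}\label{C2}
Let $X_1,X_2,\dots$ be independent with $\E X_i=0$, $\E X_i^2=1$, $M(X_i)\le K$.
Let $Y=\sum X_iv_i$, where the $v_i$ lie in a Hilbert space and
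$\sum|v_i|^2<\infty$. Form $A_1$ and $A_2$ from the eigenvalues of the covariance
operator of $Y$, and suppose that $A_2>0$. Then for every element $a$ of the space
$$
M(|Y-a|^2)\le CK^7(A_1A_2)^{-1/4}.
$$
\end{corollary}

\section{Auxiliary results}

We write $\|H\|$ for the Hilbert--Schmidt norm of a matrix and $|E|$ for the
Lebesgue measure of a set $E\subset\R^k$. We shall use the identity
\begin{equation}\label{var}
\Var\la H\eta,\eta\ra=\sum_iH_{ii}^2\,\Var(\eta_i^2)
+2\sum_{i\ne j}H_{ij}^2\,\E\eta_i^2\,\E\eta_j^2,
\end{equation}
valid for symmetric $H$ and independent centred $\eta_i$ with finite fourth
moments.

Let $\ep$ be uniformly distributed on $\{-1,1\}^n$. For a function
$f(\ep)=\sum_S\hat f(S)\prod_{i\in S}\ep_i$ put
$$
\|f\|_{(k)}^2=\sum_S(1+|S|)^k\hat f(S)^2 .
$$
Fix a box $\prod_i[x_i^-,x_i^+]$, possibly degenerate. For
$I\subset\{1,\dots,n\}$ let $F(I,\ep)$ be the face on which the coordinates
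$i\in I$ are free, while for $i\notin I$ we have $x_i=x_i^\pm$ according to the
sign of $\ep_i$.

The first lemma is a discrete relative of the fact that Gaussian surface measures
act on Sobolev functions \cite{AM}. For $k=1$ it is the familiar Fourier estimate
of a weighted sum of influences, see \cite{OD}. The majorant used in the induction
step is a standard device of potential theory.

\begin{lemma}\label{L1}
Let $k\le3$, and let $G_1,\dots,G_k:\R^n\to[0,1]$ be smooth. Suppose that
$G_l(x)=\phi_l(\la u_l,x\ra)$ for $l<k$, with $u_l\in\R^n$ and smooth
non-decreasing $\phi_l$. For $|I|=k$ put
$$
\Omega_I(\ep)=\int_{F(I,\ep)}\det(\partial_iG_l)_{i\in I,\,l\le k}\,
\prod_{i\in I}dx_i ,
$$
and let $\Psi_I(\ep)$ be any function that does not depend on $\ep_i$, $i\in I$.
Then
$$
\sum_{|I|=k}\E\,\Psi_I\Omega_I\le C\Big(\sum_{|I|=k}\|\Psi_I\|_{(k)}^2\Big)^{1/2}.
$$
\end{lemma}

\noindent{\bf Proof.} We use induction on $k$. For $k=0$ we have
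$\Omega_\emptyset=1$, and the claim is obvious.

Let $\omega=dG_1\wedge\dots\wedge dG_{k-1}$. For $|J|=k-1$ denote by $\Omega_J'$
and $\Theta_J$ the integrals of $\omega$ and of $G_k\omega$ over $F(J,\ep)$. Since
$\omega\wedge dG_k=\pm d(G_k\omega)$, Stokes' formula gives
$$
\Omega_I=\sum_{i\in I}\pm\big(\Theta_{I\setminus i}|_{\ep_i=1}
-\Theta_{I\setminus i}|_{\ep_i=-1}\big),
$$
with signs depending only on $i$ and $I$. As $\Psi_I$ does not depend on $\ep_i$
for $i\in I$, it follows that
\begin{equation}\label{stokes}
\sum_I\E\,\Psi_I\Omega_I=2\sum_J\E\,\Gamma_J\Theta_J,\qquad
\Gamma_J=\sum_{i\notin J}\pm\,\ep_i\Psi_{J\cup i}.
\end{equation}
The function $\Gamma_J$ does not depend on $\ep_j$, $j\in J$. For $S$ disjoint
from $J$ we have
$\hat\Gamma_J(S)=\sum_{i\in S}\pm\hat\Psi_{J\cup i}(S\setminus i)$. Hence, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{div}
\sum_J\|\Gamma_J\|_{(k-1)}^2\le k\,2^{k-1}\sum_I\|\Psi_I\|_{(k)}^2 .
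\end{equation}

Let $s_J$ be the sign of the minor of $(u_1,\dots,u_{k-1})$ with rows $J$, with
$s_\emptyset=1$. The integrand of $s_J\Omega_J'$ is non-negative, so
$|\Theta_J|\le s_J\Omega_J'$. Let $T$ be the operator that multiplies $\hat f(S)$
by $(1+|S|)^{-(k-1)/2}$. It is a mixture of the noise operators with multipliers
$e^{-t|S|}$, $t\ge0$, and so it preserves positivity. Therefore
$|\Gamma_J|\le T|T^{-1}\Gamma_J|$. The functions
$\Psi_J'=s_JT|T^{-1}\Gamma_J|$ do not depend on $\ep_j$, $j\in J$, and satisfy
$$
\Gamma_J\Theta_J\le\Psi_J'\Omega_J',\qquad
\|\Psi_J'\|_{(k-1)}\le\|T^{-1}\Gamma_J\|_{(0)}=\|\Gamma_J\|_{(k-1)}.
$$
It remains to apply the induction hypothesis to the $\Psi_J'$ and to use
(\ref{stokes}) and (\ref{div}). \qed

We now deduce a density bound for maps that are close to linear. From here on
$\gamma=1/100$.

\begin{lemma}\label{L2}
Let $M(X_i)\le K$, and let $X$ take values in a product of intervals of length
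$r$. Let $1\le k\le3$, let $u_1,\dots,u_{k-1}$ be orthonormal, and let $g\ne0$ be
orthogonal to them. Let $R$ be a polynomial of degree at most two whose Hessian
$H$ satisfies $r\|H\|\le\gamma|g|$. Then for every Borel set $E\subset\R^k$
$$
\P\Big\{\big(\la u_1,X\ra,\dots,\la u_{k-1},X\ra,R(X)\big)\in E,\ \
|\nabla R(X)-g|\le\gamma|g|\Big\}\le\frac{CK^k}{|g|}\,|E| .
$$
\end{lemma}

\noindent{\bf Proof.} The statement is invariant under translation and scaling, so
let $X\in[0,1]^n$ and $|g|=1$.

{\it Step} 1: {\it minors.} For $|I|=k$ let $b_I$ and $J_I(x)$ be the minors with
rows $I$ of the matrices $(u_1,\dots,u_{k-1},g)$ and
$(u_1,\dots,u_{k-1},\nabla R(x))$. The functions $J_I$ are affine, and the
Cauchy--Binet formula gives
$$
\sum_Ib_I^2=1,\qquad \sum_I|\nabla J_I|^2\le\|H\|^2\le\gamma^2,\qquad
\sum_I(J_I(x)-b_I)^2\le|\nabla R(x)-g|^2 .
$$
Call $I$ admissible if $b_I\ne0$ and $|\nabla J_I|\le|b_I|/10$. Let
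$\mathcal G(x)$ be the family of admissible $I$ with $J_I(x)/b_I\ge1/2$. On the
set $D=\{x:|\nabla R(x)-g|\le\gamma\}$ we have
\begin{equation}\label{half}
\sum_{I\in\mathcal G(x)}b_I^2\ge1-100\gamma^2-4\gamma^2\ge\frac12 .
\end{equation}

{\it Step} 2: {\it one box.} Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on
$(-\infty,1/5]$ and to $1$ on $[2/5,\infty)$. Take any box contained in
$[0,1]^n$. For admissible $I$ put
$$
\Psi_I(\ep)=b_I\,\chi\big(J_I(z)/b_I\big),\qquad z=\text{the centre of }F(I,\ep),
$$
and put $\Psi_I=0$ otherwise. For admissible $I$, the values of $J_I/b_I$ on
$F(I,\ep)$ differ from the value at $z$ by less than $1/10$. Consequently, for all
$I$,
\begin{equation}\label{sign}
\Psi_I(\ep)J_I(x)\ge\frac12\,b_I^2\,1_{\{I\in\mathcal G(x)\}},\qquad
x\in F(I,\ep).
\end{equation}

For admissible $I$ the function $f=\Psi_I/b_I$ has the form
$\chi(c+\la v,\ep\ra)$ with $|v|\le1$. Let
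$\partial_if=(f|_{\ep_i=1}-f|_{\ep_i=-1})/2$ and
$\partial_T=\prod_{i\in T}\partial_i$. For $|T|=j$ we have
$|\partial_Tf|\le\sup|\chi^{(j)}|\prod_{i\in T}|v_i|$, so
$$
\sum_S\binom{|S|}{j}\hat f(S)^2=\sum_{|T|=j}\E(\partial_Tf)^2\le C,
\qquad 0\le j\le3 .
$$
Thus $\|\Psi_I\|_{(k)}\le C|b_I|$.

Let $\phi_1,\dots,\phi_k:\R\to[0,1]$ be smooth and non-decreasing, and put
$$
\Phi(x)=\phi_k'(R(x))\prod_{l<k}\phi_l'(\la u_l,x\ra).
$$
Apply Lemma~\ref{L1} with $G_k=\phi_k(R)$. The determinant in that lemma equals
$\Phi J_I$, so by (\ref{sign})
\begin{equation}\label{box}
\sum_Ib_I^2\ \E\int_{F(I,\ep)}\Phi(x)\,1_{\{I\in\mathcal G(x)\}}
\prod_{i\in I}dx_i\le C .
\end{equation}

{\it Step} 3: {\it a random box.} Let $p_i$ be the density of $X_i$. Put
$$
\theta_i=\sum_{I\ni i}b_I^2,\qquad
v_i(s)=\min\big(\P\{X_i<s\},\P\{X_i>s\}\big),\qquad
h_i=\frac{v_i+\theta_i}2 .
$$
Then $\theta_i\le1$, $\sum\theta_i=k$ and $h_i\le1$. Define probability measures
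on $[0,1]$ by
$$
\mu_i(ds)=q_i(s)\,ds+\frac{\theta_i}{Z_i}\,(\delta_0+\delta_1)(ds),\qquad
q_i=\frac{h_i^{-2\theta_i}p_i}{Z_i},
$$
where $Z_i$ is the normalizing constant and $0^0=1$. We have
$1\le h_i^{-2\theta_i}\le(\theta_i/2)^{-2\theta_i}<5$. The variable $v_i(X_i)$ is
uniform on $[0,1/2]$, so $\E\log(1/h_i(X_i))\le1+\log4<2.4$. From $e^t-1\le te^t$
we get $Z_i\le1+26\theta_i$, and hence $\prod Z_i\le C$.

Independently for each $i$, let $x_i^-\le x_i^+$ be the ordered values of two
independent samples from $\mu_i$. An endpoint chosen by the sign $\ep_i$ has law
$\mu_i$. A point $s\in(0,1)$ lies between the endpoints with probability
$$
2\mu_i[0,s)\,\mu_i(s,1]\ge\min\big(\mu_i[0,s),\mu_i(s,1]\big)
\ge\frac{h_i(s)}{Z_i}\ge\frac{h_i(s)q_i(s)}{5K}.
$$
Averaging (\ref{box}) over this box and discarding the atoms of the $\mu_i$, we
obtain
$$
\int\Phi(x)\Big(\sum_{I\in\mathcal G(x)}b_I^2\prod_{i\in I}h_i(x_i)\Big)
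\prod_{i=1}^nq_i(x_i)\,dx\le CK^k .
$$
For $x\in D$, Jensen's inequality, (\ref{half}) and $h_i\le1$ show that the sum in
brackets is at least $\frac12\prod_ih_i(x_i)^{2\theta_i}$. This cancels the
weights in the $q_i$, and we arrive at
$$
\E\,\Phi(X)1_{\{X\in D\}}\le CK^k .
$$
If $E=E_1\times\dots\times E_k$ is a rectangle, choose $\phi_l$ with
$\phi_l'\ge1/(2|E_l|)$ on $E_l$. This gives the claim for rectangles, and hence
for all Borel sets. \qed

When $R$ is linear, Lemma~\ref{L2} is a special case of the theorem of \cite{RV}:
for bounded $X_i$ with $M(X_i)\le K$, the projection of $X$ onto a subspace of
dimension $k\le3$ has density at most $CK^k$.

From now on $u_1,\dots,u_n$ are orthonormal eigenvectors of $A$. Put
$$
y_l(x)=\la u_l,x-a\ra,\qquad R_k(x)=\sum_{l\ge k}\lambda_ly_l(x)^2 .
$$
The Hessian $H_k$ of $R_k$ satisfies $\|H_k\|=2\sqrt{A_k}$. If $A_3>0$, define
$$
z_k(x)=\frac{|\nabla R_k(x)|}{\|H_k\|}
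=\Big(\sum_{l\ge k}\frac{\lambda_l^2}{A_k}\,y_l(x)^2\Big)^{1/2},\qquad
z=\max(z_1,z_2,z_3).
$$
Near a point $x$, Lemma~\ref{L2} will be applicable at a scale comparable with
$z(x)$. The next lemma shows that this scale is rarely small.

\begin{lemma}\label{L3}
If the $X_i$ are bounded, $M(X_i)\le K$ and $A_3>0$, then
$\P\{z(X)\le s\}\le C(Ks)^3$ for all $s>0$.
\end{lemma}

\noindent{\bf Proof.} Choose indices $l_1,l_2,l_3$ independently of each other and
of $X$, with $\P\{l_k=l\}=\lambda_l^2/A_k$ for $l\ge k$. Since the eigenvalues
decrease, $\P\{l_2=l_3\}\le1/2$. Given $l_2\ne l_3$, the probability that
$l_1\in\{l_2,l_3\}$ is at most $2/3$. So the indices are distinct with probability
at least $1/6$.

If $z(x)\le s$, then $\P\{|y_{l_k}(x)|>6s\}\le1/36$ for each $k$. Hence
$$
\frac1{12}\,\P\{z(X)\le s\}\le
\P\big\{l_1,l_2,l_3\text{ are distinct},\ \max_k|y_{l_k}(X)|\le6s\big\}.
$$
Conditionally on the indices, the right-hand side is at most $C(Ks)^3$, by the
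linear case of Lemma~\ref{L2}. \qed

The quantity $A_1A_2$ enters through an elementary computation in dimension at
most three.

\begin{lemma}\label{L4}
Let $A_3>0$ and $1\le k\le3$. Let $(Y_1,\dots,Y_{k-1},U)$ be uniform on a
rectangle whose first $k-1$ sides are at least $r$ and whose last side is
$d\ge r^2\sqrt{A_k}$. Then $V=\sum_{l<k}\lambda_lY_l^2+U$ satisfies
$$
M(V)\le Cr^{-2}(A_1A_2)^{-1/4}.
$$
\end{lemma}

\noindent{\bf Proof.} Adding an independent term does not increase $M$. So
$M(V)\le1/d$. If $k\ge2$, then $\lambda_1Y_1^2$ falls in an interval of length $d$
with probability at most $2\sqrt{d/\lambda_1}/r$, whence
$M(V)\le2/(r\sqrt{\lambda_1d})$. If $k=3$, the formula for the area of an ellipse
gives $M(V)\le\pi/(r^2\sqrt{\lambda_1\lambda_2})$. Thus
$r^2M(V)\le\pi N^{-1/4}$, where $N$ is the largest of the first $k$ numbers in the
list
$$
A_k^2,\qquad \lambda_1^2A_k,\qquad \lambda_1^2\lambda_2^2 .
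$$
Finally, $A_1A_2\le6N$, because
$$
A_1A_2\le A_1^2,\qquad A_1A_2=A_2^2+\lambda_1^2A_2,\qquad
A_1A_2\le A_3^2+3\lambda_1^2A_3+2\lambda_1^2\lambda_2^2 .
$$
\qed

Call an absolutely continuous law on $[0,1]$ {\it regular} if the mass of every
dyadic interval $\Delta\subset[0,1]$ is either zero or at least
$10^{-3}|\Delta|^{7/6}$. Together with $M$ we shall need the functional
$$
M_1(W)=\sup_t\ \E\,(t-W)^{-1/2}1_{\{W<t\}} .
$$

\begin{lemma}\label{L5}
If all $X_i$ have regular laws and $M(X_i)\le K$, then
$$
M(W_a)\le CK^6(A_1A_2)^{-1/4},\qquad M_1(W_a)\le CK^6A_1^{-1/4}.
$$
\end{lemma}

\noindent{\bf Proof.} Note that $K\ge1$. If $A_2>0=A_3$, the linear case of
Lemma~\ref{L2} gives $M(W_a)\le CK^2(\lambda_1\lambda_2)^{-1/2}$, which implies
the first bound. So let $A_3>0$.

Put $L=1010$. Almost surely $z(X)>0$. For $r\in\{1,1/2,1/4,\dots\}$ and
$1\le k\le3$, let $\mathcal E_{r,k}$ be the event that $r$ is the largest number
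in this set with $z(X)\ge Lr$, and that $z_k(X)=z(X)$. It is enough to show that
\begin{equation}\label{scale}
\P\big(\{t\le W_a\le t+h\}\cap\mathcal E_{r,k}\big)
\le CK^6\,r^{1/2}\,h\,(A_1A_2)^{-1/4},
\end{equation}
since these bounds can be summed over $r$ and $k$. Fix $r$ and $k$, and write
$R=R_k$, $H=H_k$.

{\it Step} 1: {\it random rounding.} Let $c_i$ be the centre of the dyadic
interval of length $r$ that contains $X_i$, and let
$s_i=(X_i-c_i)/r\in[-1/2,1/2]$. Given $X$, choose independently
$$
\xi_i=c_i\pm2r\ \text{ with probabilities }\ \frac{1+(1\pm s_i)^2}8,\qquad
\xi_i=c_i\ \text{ with probability }\ \frac{2-s_i^2}4 .
$$
Given $X$, the coordinates of $\eta=\xi-X$ are independent, have mean zero and
variance exactly $2r^2$, and satisfy $|\eta_i|\le5r/2$.

Let $\mathcal F$ be generated by the pairs $(c_i,\xi_i)$. Given $\mathcal F$, the
$X_i$ are independent and lie in intervals of length $r$. All three probabilities
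above are at least $1/8$. By regularity, the conditional densities of the $X_i$
are therefore at most $CKr^{-7/6}$.

{\it Step} 2: {\it localization.} By (\ref{var}), the variance of
$\la H\eta,\eta\ra$ given $X$ is at most $9r^4\|H\|^2$. By Chebyshev's inequality,
for every value of $X$ the inequalities
\begin{equation}\label{good}
\begin{gathered}
|H_j\eta|\le10r\|H_j\|\quad(j=1,2,3),\qquad
|\la u_l,\eta\ra|\le10r\quad(l=1,2),\\
|\la\nabla R(X),\eta\ra|\le10r|\nabla R(X)|,\qquad
|\la H\eta,\eta\ra-2r^2\tr H|\le10r^2\|H\|
\end{gathered}
\end{equation}
hold together with conditional probability at least $1-6\cdot0.02-0.09>1/2$. At
the cost of a factor $2$ we may thus add them to the event in (\ref{scale}).

Put $g=\nabla R(\xi)$. This vector is $\mathcal F$-measurable and orthogonal to
$u_1,\dots,u_{k-1}$. On $\mathcal E_{r,k}$ we have $|\nabla R(X)|\ge Lr\|H\|$, and
also $z(X)<2Lr$ if $r<1$. So (\ref{good}) implies
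\begin{equation}\label{meas}
|g|\ge1000\,r\|H\|,\qquad\text{and}\qquad z(\xi)\le3Lr\ \text{ if }r<1,
\end{equation}
as well as $|\nabla R(X)-g|\le\gamma|g|$. Since
$R(\xi)=R(X)+\la\nabla R(X),\eta\ra+\frac12\la H\eta,\eta\ra$, it also implies
$$
|y_l(X)-y_l(\xi)|\le10r\quad(l<k),\qquad
|R(X)-R(\xi)+r^2\tr H|\le11r|g| .
$$
Hence $(y_1(X),\dots,y_{k-1}(X),R(X))$ lies in an $\mathcal F$-measurable
rectangle with sides $20r,\dots,20r,22r|g|$.

Recall that $W_a=\sum_{l<k}\lambda_ly_l(X)^2+R(X)$. By Lemma~\ref{L4}, the part of
this rectangle that corresponds to $t\le W_a\le t+h$ has volume at most
$$
Cr^{k-2}\,|g|\,h\,(A_1A_2)^{-1/4}.
$$
Apply Lemma~\ref{L2} conditionally on $\mathcal F$, on the $\mathcal F$-measurable
event (\ref{meas}). The conditional probability of the event under study is at
most
\begin{equation}\label{cond}
C(Kr^{-7/6})^k\,r^{k-2}\,h\,(A_1A_2)^{-1/4}\le CK^3r^{-5/2}\,h\,(A_1A_2)^{-1/4}.
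\end{equation}

{\it Step} 3: {\it the event (\ref{meas}) has probability at most $C(Kr)^3$.} This
is trivial for $r=1$. Let $r<1$, and let $U$ be uniform on $[-r/2,r/2]^n$ and
independent of $\xi$. The $\xi_i$ are independent, lie on a lattice of step $r$,
and have atoms at most $3Kr$. So $\xi+U$ has independent bounded coordinates with
densities at most $3K$. With probability at least $3/4$ we have
$|H_jU|\le r\|H_j\|$ for $j=1,2,3$. By Lemma~\ref{L3},
$$
\P\{z(\xi)\le3Lr\}\le\frac43\,\P\{z(\xi+U)\le(3L+1)r\}\le C(Kr)^3 .
$$
Multiplying by (\ref{cond}) gives (\ref{scale}), and with it the bound for $M$.

For the bound on $M_1$, adjoin a coordinate $X_0$ uniform on $[0,1]$, and apply
the first bound to $\lambda X_0^2+W_a$ with $\lambda\ge\lambda_1>0$. For almost
all $t$ this gives
$$
\frac1{2\sqrt\lambda}\,\E\,(t-W_a)^{-1/2}1_{\{0<t-W_a<\lambda\}}
\le CK^6(\lambda^2A_1)^{-1/4}.
$$
The left-hand side is lower semicontinuous in $t$, so the inequality holds for all
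$t$. Multiply by $2\sqrt\lambda$ and let $\lambda\to\infty$. \qed

The last lemma shows that regularity costs only a small part of the mass.

\begin{lemma}\label{L6}
Let $\mu$ be a law with density at most $K$ and $\mu[0,1]\ge0.95$. Then
$\mu\ge0.94\,\mu'$ for some regular law $\mu'$ with density at most $2K$.
\end{lemma}

\noindent{\bf Proof.} List the dyadic subintervals of $[0,1]$ so that each occurs
infinitely often. Start from the restriction of $\mu$ to $[0,1]$ and go through
the list. Whenever the current interval $\Delta$ has mass less than
$10^{-3}|\Delta|^{7/6}$, delete that mass. Each interval causes a loss at most
once, so the total loss is at most $10^{-3}\sum_{j\ge0}2^{-j/6}<0.01$. If an
interval has mass below its threshold in the limit, then this is already so at a
finite stage, and the interval is emptied later. Normalizing the limit measure
gives $\mu'$. \qed

\section{Proofs of main results}

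If some coordinates are fixed, $W_a$ remains a non-negative quadratic polynomial
in the others. Up to an additive constant it is again of the form (\ref{W}), with
a principal submatrix of $A$ and a new shift. Also, $M$ and $M_1$ are translation
invariant and convex under mixtures of laws. We use these facts without further
comment.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} By scaling and translation, assume that
$\sigma=1$ and $\P\{X_i\in[0,1]\}\ge0.95$. Then $K\ge0.95$, and we may take
$K\ge1$. Let $\mathcal P$ consist of all laws satisfying these assumptions,
together with all regular laws with density at most $2K$. Write $M_2=M$ and
$$
N_1(A)=A_1,\qquad N_2(A)=\sum_{i<j}\lambda_i^2\lambda_j^2 .
$$
Then $A_1A_2/2\le N_2\le A_1A_2$. We prove, first for $m=1$ and then for $m=2$,
that
\begin{equation}\label{ind}
M_m(W_a)\le L_m\,N_m(A)^{-1/4},\qquad L_m=C_mK^{5+m},
\end{equation}
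whenever all coordinates have laws in $\mathcal P$. Here $C_1$ and then $C_2$ are
chosen as sufficiently large absolute constants. For each $m$ we use induction on
$n$. There is nothing to prove if $N_m(A)=0$, and in particular if $n<m$.

Let $\mathcal A$ be the matrix of all $m\times m$ minors of $A=(\alpha_{ij})$. It
is positive semidefinite, and $\|\mathcal A\|^2=N_m(A)$. Let $P_i$ be the
coordinate projection onto the index sets that contain $i$, and put
$$
t_i=\|P_i\mathcal A\|^2/\|\mathcal A\|^2,\qquad t(D)=\sum_{i\in D}t_i .
$$
Then $\sum_it_i=m$. Similar influences of a coordinate on the minors are used in
\cite{HMP}.

{\it Case} 1: $t_i\ge1/8$ for some $i$. We have
$$
\|P_i\mathcal A\|^2=\tr(\mathcal A^{1/2}P_i\mathcal A^{1/2}\cdot\mathcal A)
\le\|P_i\mathcal AP_i\|\,\|\mathcal A\|,
$$
so $\|P_i\mathcal AP_i\|^2\ge N_m(A)/64$. In particular $\alpha_{ii}>0$. Complete
the square:
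$$
W_a=\alpha_{ii}(X_i-\ell)^2+W' .
$$
Here $\ell$ and $W'$ depend only on the other coordinates, and $W'$ has the form
(\ref{W}) with the positive semidefinite matrix
$A'=(\alpha_{jl}-\alpha_{ij}\alpha_{il}/\alpha_{ii})_{j,l\ne i}$. Given the other
coordinates, the first term has density at most $2K(\alpha_{ii}s)^{-1/2}$ at
$s>0$. Therefore
$$
M_1(W_a)\le2\pi K\alpha_{ii}^{-1/2},\qquad
M_2(W_a)\le2K\alpha_{ii}^{-1/2}M_1(W').
$$
The quantity $\|P_i\mathcal AP_i\|^2$ equals $\alpha_{ii}^2$ for $m=1$, and
$\alpha_{ii}^2N_1(A')$ for $m=2$. Thus (\ref{ind}) holds provided that
$L_1\ge18K$ and $L_2\ge6KL_1$.

{\it Case} 2: $t_i<1/8$ for all $i$. We split the laws, as is usual under a
Doeblin condition (see \cite{BC}), but with a regular component in place of a
smooth one. By Lemma~\ref{L6}, $X_i$ can be generated as follows, independently
for each $i$. With probability at most $0.06$ the index $i$ is marked, and $X_i$
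is drawn from some remainder law. Otherwise $X_i$ is drawn from a regular law with
density at most $2K$.

Inspect the marks in the order $i=1,\dots,n$. Stop as soon as the set $D$ of
marked indices found so far satisfies $t(D)\ge1/4$, or when all indices have been
inspected. Condition on the inspected marks and on $X_i$, $i\in D$. The other
coordinates are still independent and have laws in $\mathcal P$. Since
$t(D)\le3/8$, the matrix $\tilde A$ obtained by deleting the rows and columns in
$D$ satisfies
$$
N_m(\tilde A)\ge(1-2t(D))\,N_m(A)\ge N_m(A)/4 .
$$
If $t(D)<1/4$, all remaining coordinates are regular, and Lemma~\ref{L5} applies.
If $t(D)\ge1/4$, fewer than $n$ coordinates remain, and the induction hypothesis
applies. By Markov's inequality the second alternative has probability at most
$4\cdot0.06\,m\le0.48$. Hence
$$
M_m(W_a)\,N_m(A)^{1/4}\le\sqrt2\,\big(CK^6+0.48\,L_m\big)\le L_m
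$$
if $C_m$ is large enough. This proves (\ref{ind}), and so (\ref{main}).

For the lower bound assume that $\E X=0$, and put $\tau=\beta^{1/4}$. Let
$$
Y=\la u_1,X\ra,\qquad V=\sum_{l\ge2}\lambda_l\la u_l,X\ra^2 .
$$
Then $\E Y^2\le\tau^2$, and $\Var(V)\le2\tau^4A_2$ by (\ref{var}). So the event
$$
|Y|\le2\tau,\qquad |V-\E V|\le3\tau^2\sqrt{A_2}
$$
has probability at least $1-1/4-2/9>1/2$. Let $h=\tau(A_2/A_1)^{1/4}\le\tau$, and
cover $[-2\tau,2\tau]$ by at most $3\tau/h$ intervals of length $2h$. For the
centre $s$ of one of them, the above event and $|Y-s|\le h$ occur together with
probability at least $h/(6\tau)$. Take $a=su_1$. On this joint event
$W_a=\lambda_1(Y-s)^2+V$ lies in a fixed interval of length
$\lambda_1h^2+6\tau^2\sqrt{A_2}\le7\tau^2\sqrt{A_2}$. Consequently
$$
M(W_a)\ge\frac h{42\,\tau^3\sqrt{A_2}}=\frac1{42\sqrt\beta}\,(A_1A_2)^{-1/4}.
$$
\qed

\noindent{\bf Proof of Theorem \ref{T2}.} By Chebyshev's inequality,
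Theorem~\ref{T1} applies with $\sigma=9$. We shall also use Statulyavichus'
inequality $M(W)^2\,\Var(W)\ge1/12$, valid for every random variable with a
density, see \cite[Lemma 1]{BNU}. In particular, $K^2\ge1/12$.

Let $g=-2Aa$, so that $|g|^2=4B_1$ and the gradient of the form (\ref{W}) at $x$
is $g+2Ax$. Put
$$
T=\frac{\gamma|g|}{8\sqrt{A_1}} .
$$
If $T\le2$, then $B_1\le CA_1$. Since $A_2\ge2A_1/3$, the upper bound then follows
from Theorem~\ref{T1}. So let $T>2$. It is enough to prove that
$M(W_a)\le CK^7/|g|$.

Give a set $G$ of indices the weight $\sum_{i\in G}\sum_j\alpha_{ij}^2$. Starting
from singletons, merge two groups of weight at most $A_1/12$ as long as possible.
This produces a partition into at most $12$ groups, each of which is a singleton
or has weight at most $A_1/6$.

Deleting the rows and columns of any one group leaves a matrix $\tilde A$ with
$\tilde A_1\ge\tilde A_2\ge A_1/3$. For a singleton this follows from interlacing,
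which gives $\tilde A_2\ge A_3\ge A_1/3$. For the other groups,
$\tilde A_1\ge2A_1/3$ and $\tilde\lambda_1^2\le A_1/3$. By Theorem~\ref{T1}, the
density of $W_a$ given the coordinates of any one group is at most
$CK^7/\sqrt{A_1}$.

Let $D=\{i:|X_i|>T\}$, and write $v_G$ for the vector $v$ with the coordinates
outside $G$ replaced by zero. Call a group $G$ bad if
$$
|AX_G|>\gamma|g|/48\qquad\text{or}\qquad|g_{D\cap G}|^2>|g|^2/24 .
$$
This event depends only on $X_G$. It has probability at most $C/T^2$, because
$\E|AX_G|^2\le A_1$ and $\E|g_{D\cap G}|^2\le|g|^2/T^2$. So the event that some
group is bad contributes at most $CK^7/(T^2\sqrt{A_1})\le CK^7/|g|$ to the density
of $W_a$.

If no group is bad, then
$$
|g_{D^c}|\ge|g|/2,\qquad |2AX|\le\gamma|g_{D^c}|,\qquad
2T\,\|2A\|\le\gamma|g_{D^c}| .
$$
Given $D$ and $X_D$, the other coordinates are independent, lie in $[-T,T]$, and
have densities at most $2K$. Apply Lemma~\ref{L2} to them with $k=1$, $r=2T$ and
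the vector $g_{D^c}$. It shows that the event that no group is bad contributes at
most $CK/|g|$ to the density. The upper bound follows.

For the lower bound, (\ref{var}) and $\beta\ge1$ give
$$
\Var(W_a)\le2\,\Var\la AX,X\ra+8\,\Var\la Aa,X\ra\le8\beta\,(A_1+B_1),
$$
and it remains to apply Statulyavichus' inequality, as in \cite{BNU}. \qed

\noindent{\bf Proof of Corollary \ref{C1}.} Every law gives mass at least $0.95$
to some finite interval, so a bounded density is sufficient by Theorem~\ref{T1}.
Conversely, apply (\ref{gauss}) to the identity matrix of order two and
$a=(s,s)$. For all $s\in\R$ and $h>0$,
$$
\P\{|X_1-s|\le h\}^2\le\P\{W_a\le2h^2\}\le2ch^2 .
$$
Hence $X_1$ has a bounded density. \qed

\noindent{\bf Proof of Corollary \ref{C2}.} Let $Y_n=\sum_{i\le n}X_iv_i$. Up to
an additive constant, $|Y_n-a|^2$ has the form (\ref{W}) with the Gram matrix of
$v_1,\dots,v_n$. The non-zero eigenvalues of this matrix are those of the
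covariance operator of $Y_n$, which converges to that of $Y$ in the
Hilbert--Schmidt norm. Apply Theorem~\ref{T1} with $\sigma=9$ to bound the
probability that $|Y_n-a|^2$ lies in a given open interval. Since $Y_n\to Y$ in
mean square, the bound passes to the limit. \qed

\end{document}
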